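# A Phase Transition for Strategic Classification with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier averages each user's features with those of her neighbors, manipulation spreads through the graph in cascades. Eilat et al. (2023) introduced this model and suggested, from simulations, that a larger weight $\alpha$ on neighbors makes learning harder. We prove that learning undergoes a sharp transition, at $\alpha=1/2$ on directed graphs and at $\alpha=2/3$ on undirected graphs. Consider networks of $n$ users with $\ell$ features, whose manipulation budgets carry a little random noise. Up to and including the critical value, $O(\ell\log n)$ training networks suffice, for all graphs and all labels. Above it, the sample complexity is $\Theta(\ell n)$, and with fewer examples no learner does appreciably better than guessing. Training a single threshold classifier changes from expected polynomial time to NP-hard at the same values. The standard SGC weights lie on the hard side.

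## 1 Introduction

People who are evaluated by a published rule adapt to it. Strategic classification (Hardt et al., 2016) asks how to learn rules that remain accurate after this adaptation. For linear classifiers and independent users with a common norm cost, the answer is reassuring: the sample complexity has the same order as without strategic behavior (Sundaram et al., 2021).

Independence fails once predictions use a social graph. Eilat, Finkelshtein, Baskin and Rosenfeld (2023) studied linear graph neural networks (GNNs) facing users who best-respond over several rounds. They showed that a single move can start a long cascade, and they designed a training method that anticipates such cascades. They also pointed out that existing guarantees do not cover this setting. In their simulations, accuracy became more sensitive to the decision threshold as the neighbors' weight $\alpha$ grew, which they read as a hint of growing sample complexity.

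In this paper we ask how far a system can rely on the graph and still learn.

As an example, consider a lender and a chain of applicants, each scored partly on her predecessor. If one applicant moves a little further, the next can save $\rho=\alpha/(1-\alpha)$ times that distance. A small change in the lender's cutoff is therefore multiplied by $-\rho$ at each step. If the links are mutual, half of the neighbors' weight goes to a successor who has not yet moved, and the factor is $-\rho/2$. These factors reach magnitude one at $\alpha=1/2$ and $\alpha=2/3$.

We show that these two values govern learning on all graphs. The table gives worst-case bounds over smooth distributions, for constant accuracy, inverse-polynomial noise and $\ell\le\mathrm{poly}(n)$.

| | Stable regime | Chaotic regime |
|---|---|---|
| Directed graphs | $\alpha\le 1/2$ | $\alpha>1/2$ |
| Undirected graphs | $\alpha\le 2/3$ | $\alpha>2/3$ |
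| Training networks needed | $O(\ell\log n)$ | $\Theta(\ell n)$ |
| Training with $\ell=1$ | expected polynomial time | NP-hard |

In the stable regime, no cascade amplifies a change in the classifier more than polynomially. In the chaotic regime, best responses can iterate a tent map, so that predictions depend on remote digits of the parameters. This happens on unweighted graphs of bounded degree, and it survives every sufficiently small perturbation of the features and budgets.

### 1.1 Related work

**Strategic classification.** Learnability with independent responses is studied by Zhang and Conitzer (2021), Sundaram et al. (2021), Cohen et al. (2024) and Filmus et al. (2026). The closest guarantee for dependent responses is due to Hossain et al. (2024). Their agents interact through their costs, and a strictly concave potential makes the equilibrium unique and Lipschitz in the classifier. Here responses are discontinuous. Our model, the formula for a best response, the fact that users move at most once, and the use of chains to produce long cascades all come from Eilat et al. (2023).

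**Smoothed analysis.** Following Spielman and Teng (2004), we exclude exact coincidences by assuming slight noise. Our passage from stability to generalization is a standard bracketing argument. Noise plays a similar role in Gupta and Roughgarden (2017), Balcan et al. (2018) and Haghtalab et al. (2020). The factor of two on undirected graphs comes from splitting a symmetric matrix into triangular halves, as in the Ostrowski–Reich analysis of over-relaxation (Ostrowski, 1954).

**Chaos and expressivity.** Bit extraction and tent maps are familiar tools for deep networks (Bartlett et al., 1998; Telgarsky, 2016). Sanford and Chatziafratis (2022) prove a transition in VC dimension for iterated unimodal maps. Arithmetic gadgets made of players appear in Daskalakis et al. (2009), and our last counting step follows Benedek and Itai (1991). We show that the users of a *linear* classifier can carry out such iterations robustly, and we determine the weights at which they can.

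## 2 Learning setup

A *network* consists of a graph on $n$ users, features $x_i\in\mathbb R^\ell$, and budgets $d_i>0$. The budget $d_i$ is the largest Euclidean distance that user $i$ is willing to move. Eilat et al. take all budgets equal. In a directed graph, neighbors and degrees refer to incoming edges. Every user has at least one neighbor.

**Graph-based classifiers.** A classifier $h=(\theta,b)$, with $\|\theta\|_2=1$, accepts user $i$ if
$$\theta^\top\phi_i+b\ge0,\qquad \phi_i=\tilde w_{ii}x_i+\sum_{j\ne i}\tilde w_{ji}x_j .$$
We consider three weight schemes and associate a number $\gamma$ with each.

- **(D)** Directed graphs, with $\tilde w_{ii}=1-\alpha$ and $\tilde w_{ji}=\alpha/\deg_i$ for neighbors $j$, where $0<\alpha<1$. Here $\gamma=\rho=\alpha/(1-\alpha)$.
- **(U)** The same weights on undirected graphs. Here $\gamma=\rho/2$.
- **(S)** Undirected graphs of degree at most $\Delta$, with the one-layer SGC weights of Wu et al. (2019): $\tilde w_{ji}=((\deg_i+1)(\deg_j+1))^{-1/2}$ for neighbors $j$ and for $j=i$. Here $\gamma=\Delta/2$.

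Write $\gamma_+=\max(1,\gamma)$. Self-weights are at least $\omega$, where $\omega=1-\alpha$ in (D) and (U), and $\omega=1/(\Delta+1)$ in (S). Unless stated otherwise, constants may depend on $\alpha$ or $\Delta$.

**Inductive learning.** The learner sees $m$ independent networks with labels $y\in\{\pm1\}^n$, and is tested on a fresh one. The training networks may be viewed as components of one training graph. The loss of $h$ on a network is the fraction of users it misclassifies after responses converge. Its expectation is $\mathrm{err}(h)$.

**Smooth inputs.** We use two notions of noise.

- *Budgets are $\sigma$-smooth* if each $d_i$ has density at most $1/\sigma$, given the graph, the features and the other budgets.
- *Features are $\sigma$-smooth* if, given the graph and the budgets, translating one $x_i$ by $v$ changes the joint law of the features by at most $\|v\|_2/\sigma$ in total variation.

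For example, arbitrary features plus independent $\mathcal N(0,\sigma^2I)$ noise are $\sigma$-smooth. Labels may depend on the network in any way. We fix $R\ge\max(1,\sigma)$ with $\mathbb E\max_i(\|x_i\|_2+d_i)\le R$.

## 3 Strategic user behavior: stability and chaos

### 3.1 Strategic responses

In each round, every rejected user computes the shortest move that would get her accepted if the others stayed put. She makes this move if it is within her budget. All moves are in the direction $\theta$, so the dynamics are scalar. Define
$$a_{ij}=\frac{\tilde w_{ji}}{\tilde w_{ii}}\ \ (j\neq i),\qquad g_i=-\frac{\theta^\top\phi_i+b}{\tilde w_{ii}},$$
and let $A=(a_{ij})$ have zero diagonal. We call $g_i$ the *demand* of user $i$. Her residual demand, *settling time* and move are
$$r_i(t)=g_i-\sum_{j:\,t_j<t}a_{ij}e_j,\qquad t_i=\min\{t\ge0:r_i(t)\le d_i\},\qquad e_i=r_i(t_i)_+ .\tag{1}$$

Since $r_i$ is nonincreasing, user $i$ is accepted at convergence exactly when $t_i<\infty$. If nobody settles at some time, nobody settles later. Hence all finite settling times are below $n$. Let $T\le n$ be any number such that finite settling times are below $T$ for all classifiers and all networks under consideration.

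### 3.2 Analysis

**Stability.** Influence passes only from earlier movers to later ones. Given $h$, define
$$L_{ij}=a_{ij}\mathbf 1\{t_j<t_i\},\qquad \mathrm{mar}(h)=\min_i\ \min_{t\le\min(t_i,\,n-1)}|r_i(t)-d_i| .$$
Note that $L^{T+1}=0$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Lemma 1.** *Suppose the demands under $h'$ differ from those under $h$ by at most $\eta$, and $\mathrm{mar}(h)>\eta\|\sum_{k\ge0}L^k\|_\infty$. Then $h$ and $h'$ have the same settling times, and hence the same final predictions.*

*Proof.* Let $v=\eta\sum_kL^k\mathbf 1$, so that $v=\eta\mathbf 1+Lv$. Assume inductively that the same users settle at each time before $t\le n-1$, and that the two moves of each such user $j$ differ by at most $v_j$. If $t_i\ge t$, then
$$|r_i(t)-r_i'(t)|\le\eta+\sum_{j:\,t_j<t}a_{ij}v_j\le v_i<\mathrm{mar}(h).$$
So $i$ settles at time $t$ under both classifiers or under neither. The positive part is 1-Lipschitz, so if she settles, her two moves differ by at most $v_i$. ∎

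**Amplification.** The next lemma is the source of both critical values.

**Lemma 2.** *In each scheme, $\|\sum_kL^k\|_\infty\le\Gamma:=6n^2\gamma_+^T$.*

*Proof.* In (D), $\|L\|_\infty\le\gamma$, so the norm is at most $(T+1)\gamma_+^T$.

In (U) let $\pi_i=\deg_i$, and in (S) let $\pi_i=n/(\deg_i+1)$. In both cases $1\le\pi_i\le n$. With $\Pi=\mathrm{diag}(\pi)$, the matrix $B=\Pi^{1/2}A\Pi^{-1/2}$ is symmetric. It is $\rho$ times the normalized adjacency matrix in (U), and the adjacency matrix in (S). Thus $\|B\|_2\le2\gamma$.

Let $M=\Pi^{1/2}L\Pi^{-1/2}$. Two users cannot each settle before the other, so $M+M^\top\le B$ entrywise. Therefore
$$v^\top Mv\le\tfrac12|v|^\top B|v|\le\gamma\|v\|_2^2\qquad\text{for all }v.$$
For $s=1/((1+1/n)\gamma_+)$ this gives $v^\top(I-sM)v\ge\|v\|_2^2/(n+1)$, and so $\|(I-sM)^{-1}\|_2\le n+1$. Since $M\ge0$ and $M^{T+1}=0$, we have $\sum_kM^k\le s^{-T}(I-sM)^{-1}$ entrywise. Finally,
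$$\Big\|\sum_kL^k\mathbf 1\Big\|_\infty\le\Big\|\sum_kM^k\,\Pi^{1/2}\mathbf 1\Big\|_2\le \mathrm e\,\gamma_+^T(n+1)\,n\le\Gamma.\qquad∎$$

The argument for (D) uses only row sums. Our upper bounds for (D) therefore hold for any nonnegative weights with $\tilde w_{ii}=1-\alpha$ and $\sum_{j\ne i}\tilde w_{ji}\le\alpha$, including multi-hop weights.

**Near ties.** Noise makes small margins unlikely, however long the cascade.

**Lemma 3.** *Fix $h$ and $\eta>0$.*

*(a) If budgets are $\sigma$-smooth, then $\Pr[\mathrm{mar}(h)\le\eta]\le2n^2\eta/\sigma$.*

*(b) Suppose features are $\sigma$-smooth. Conditionally on any graph for which $(I+A)^{-1}$ exists and has entries at most $V$ in absolute value, $\Pr[\mathrm{mar}(h)\le\eta]\le3n^3V\eta/\sigma$. In (D) and (U) with $\alpha<1/2$, one can take $V=1/(1-\rho)$.*

*Proof.* Fix $i$ and $t$. Run the dynamics with user $i$ forbidden to move, and let $c_i(t)$ be the resulting sum in (1). It depends on the graph and on the other users' demands and budgets, but not on $g_i$ or $d_i$. For $t\le t_i$ we have $r_i(t)=g_i-c_i(t)$. It suffices to bound $\Pr[|Z|\le\eta]$ for $Z=g_i-c_i(t)-d_i$, and then sum over the $n^2$ pairs $(i,t)$.

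In (a), this probability is at most $2\eta/\sigma$.

In (b), let $v$ be column $i$ of $(I+A)^{-1}$, and translate each $x_j$ by $-3\eta v_j\theta$. This raises $g_i$ by $3\eta$ and leaves all other demands unchanged, so it replaces $Z$ by $Z+3\eta$. Hence
$$\Pr[|Z|\le\eta]\le\Pr[Z\le\eta]-\Pr[Z+3\eta\le\eta]\le3\eta nV/\sigma .$$
The value of $V$ for $\rho<1$ follows from the Neumann series. ∎

**Chaos.** When $\gamma>1$, a chain of users amplifies small differences. Amplification alone soon ends a cascade, because moves must stay within budget. The other ingredient is the effect that Eilat et al. call hitchhiking: a user who is carried over the boundary by her neighbors does not move. Her move is thus a ReLU of theirs. Appendix A combines the two effects to obtain users whose rescaled moves follow
$$u_{k+1}\approx1-2|u_k| ,$$
where $u_1$ encodes a parameter of the classifier. Each step exposes about one more bit of that parameter, using a constant number of users.

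## 4 Learning and optimization

**Sample complexity.** We begin with an upper bound that covers both regimes.

**Theorem 1.** *Assume either that budgets are $\sigma$-smooth, or that features are $\sigma$-smooth and the scheme is (D) or (U) with $\alpha<1/2$. Let $\varepsilon,\delta\in(0,1/2)$ and*
$$m\ge\frac{C_0}{\varepsilon^2}\Big(\ell\,T\log\gamma_++\ell\log\frac{CnR}{\sigma\varepsilon}+\log\frac1\delta\Big),$$
*where $C_0$ is absolute and $C$ depends only on the scheme. With probability at least $1-\delta$, the training loss of every classifier $h$ is within $\varepsilon$ of $\mathrm{err}(h)$.*

*Proof.* Let $R'=16R/\varepsilon$. With probability at least $1-\varepsilon/16$, a network has $\|x_i\|_2+d_i\le R'$ for all $i$. On such a network, clipping $b$ to $[-3nR',3nR']$ changes no final prediction.

Take a net $N$ of size at most $(7/\zeta)^{\ell+1}$ that approximates $\theta$ within $\zeta$ and the clipped $b$ within $nR'\zeta$. Passing to the net changes demands by at most $\eta=2nR'\zeta/\omega$. By Lemma 3, we can ensure $\Pr[\mathrm{mar}(h')\le\Gamma\eta]\le\varepsilon/8$ for each $h'\in N$ by taking
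$$1/\zeta=\gamma_+^T\,\big(CnR/(\sigma\varepsilon)\big)^{O(1)} .$$

Call a network *bad for $h'$* if it violates the bound $R'$ or has $\mathrm{mar}(h')\le\Gamma\eta$. This has probability at most $\varepsilon/4$. By Lemmas 1 and 2, every $h$ has the same loss as its net point $h'$ on all networks that are not bad for $h'$.

Apply Hoeffding's inequality and a union bound to $2|N|$ functions: the losses of the net points and the indicators of their bad events. With probability at least $1-\delta$, all their empirical means are within $\varepsilon/4$ of their expectations. The training loss of $h$ is then within $\varepsilon/2$ of that of $h'$. The latter is within $\varepsilon/4$ of $\mathrm{err}(h')$, which is within $\varepsilon/4$ of $\mathrm{err}(h)$. ∎

For $\gamma\le1$ the first term vanishes, so the length of cascades is irrelevant. For fixed $\ell$ the net then has polynomial size, and searching it gives an efficient learner.

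For $\gamma>1$ the first term cannot be removed. In the next theorem, the learner knows the distribution of unlabeled networks and may output any rule that maps networks to predictions.

**Theorem 2.** *Fix $\varepsilon>0$. Consider (D) with $\alpha>1/2$, or (U) with $\alpha>2/3$, or (S) with $\Delta$ large enough in terms of $\varepsilon$. There is $c>0$ such that the following holds for all $\ell$ and all large $n$. There are an unweighted graph of bounded degree on $n$ users, and a distribution with $\sigma$-smooth features and budgets, with this property:*

> *For every learner that uses $m\le c\ell n$ networks, there is a classifier $h^\ast$ such that, when labels are the final predictions of $h^\ast$, the learner's error is at least $1/2-\varepsilon$ with probability at least $1-\mathrm e^{-c\ell n}$.*

*Here $R/\sigma=O(\ell^2)$ in (D) and (U), and $R/\sigma=O(\ell^2n^3)$ in (S). The statement also holds with smooth features and equal budgets. In (D) and (U) with $\gamma\le2$, one can take $c=c_\varepsilon\log\gamma$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

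The proof is in Appendix A. Theorems 1 and 2 together give the following.

**Corollary 1.** *In (D) and (U), consider smooth budgets, fixed accuracy and confidence, and $C\ell^2\le R/\sigma\le\mathrm{poly}(n)$. The worst-case sample complexity is $O(\ell\log n)$ if $\gamma\le1$ and $\Theta(\ell n)$ if $\gamma>1$. For $1<\gamma\le2$ and $n$ large in terms of $\gamma$, it is $\Theta(\ell n\log\gamma)$, with constants independent of $\gamma$.*

With equal budgets and smooth features, as in the original model, the two theorems again place the transition for directed graphs at $\alpha=1/2$. Appendix C.1 treats equal budgets on undirected graphs. Appendix C.2 shows why an argument through the strategic VC dimension cannot replace smoothness.

**Optimization.** For $\ell=1$, Eilat et al. find the best threshold by line search. In the stable regime this can be done exactly, at any precision.

**Proposition 1.** *Let $\ell=1$ and $\gamma\le1$. Assume the smoothness hypothesis of Theorem 1, and that $|x_i|+d_i\le R$ always. Given a labeled network and an integer $B\ge0$, one can minimize the loss exactly over $\theta=\pm1$ and $b\in2^{-B}\mathbb Z$, using an expected $\mathrm{poly}(n,B,R/\sigma)$ simulations of (1).*

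*Proof.* For each $\theta$, start from an interval $[-2^k,2^k]$ with $3nR\le2^k<6nR$. Given an interval of length $w$, simulate its midpoint. Stop if $w=2^{-B}$, or if the margin exceeds $\Gamma w/\omega$. In the second case the loss is constant on the interval, by Lemmas 1 and 2. Otherwise bisect and recurse. Return the best endpoint of a final interval.

There are at most $12nR/w$ possible intervals of length $w$. By Lemma 3, each is bisected with probability at most $\mathrm{poly}(n)\,w/\sigma$. Sum over the $B+O(\log(2nR))$ scales. ∎

In the chaotic regime the same task is intractable, even approximately.

**Theorem 3.** *Consider (D) with rational $\alpha>1/2$, or (U) with rational $\alpha>2/3$, or (S) with $\Delta\ge200$. Given a labeled network of bounded degree with $\ell=1$, it is NP-hard to distinguish between these cases:*

1. *After every perturbation, some classifier with an $O(n)$-bit threshold has loss $0$.*
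2. *After every perturbation, every classifier has loss at least $1/4$.*

*A perturbation changes each feature and budget by at most $\sigma_0$. In (D) and (U), $\sigma_0$ is a positive constant. In (S), it is $\Theta(n^{-2})$.*

The proof is in Appendix B.

## 5 Discussion

Cascades can be long for every $\alpha>0$. Our results show that learning is governed by whether they amplify small changes. This gives a simple design rule. A system that leaves each user half of the weight in her own embedding, or a third under uniform averaging on undirected graphs, can learn from logarithmically many smooth networks. No smaller share gives this guarantee.

The lower bounds use designed graphs, and they do not say that every graph is hard above the critical value. When cascades last only $O(\log n)$ rounds, Theorem 1 remains logarithmic for every fixed $\alpha$ under smooth budgets. We leave open whether natural random graphs are chaotic. For equal budgets, we also leave open the point $\alpha=1/2$ and the exceptional values in Appendix C.1.

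## Ethics and societal implications

In the chaotic regime, a person's outcome can turn on an exponentially small change in the published rule. Such decisions are hard to explain or contest, although the rule is linear and public. An audit of a graph-based system should therefore examine its aggregation weights along with its coefficients.

## References

- M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. COLT, 2024.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.
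- I. Eilat, B. Finkelshtein, C. Baskin, N. Rosenfeld. Strategic classification with graph neural networks. ICLR, 2023.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS, 2020.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.
- S. Hossain, E. Micha, Y. Chen, A. Procaccia. Strategic classification with externalities. arXiv:2410.08032, 2024.
- A. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica*, 1954.
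- C. Sanford, V. Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. AISTATS, 2022.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. ICML, 2021.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, K. Weinberger. Simplifying graph convolutional networks. ICML, 2019.
- H. Zhang, V. Conitzer. Incentive-aware PAC learning. AAAI, 2021.

---

## A Analysis

The scheme is now (D) or (U) with $\gamma>1$, or (S). Fix $\varepsilon\le1/10$. In (S), assume $\Delta\ge20/\varepsilon$. In (D) and (U), set $\Delta=\lceil\max(20/\varepsilon,2\rho)\rceil$. Let $\tau\le10^{-4}$ be a small tolerance depending only on $\varepsilon$. Constants may now depend on $\varepsilon$, but never on $n$ or $\ell$.

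Before perturbation all budgets equal $1$. Any other common value is obtained by rescaling.

### A.1 Circuits of users

A *circuit* is an acyclic directed graph of users, called *gates*. Gate $i$ has inputs $\mathrm{in}(i)$, and its *depth* is the length of the longest path ending at it. In (U) and (S), the social graph forgets the directions. Gates have one of three shapes.

- An **anchored** gate has its degree raised to a prescribed value by attaching one or more *anchors*. An anchor is a pendant path of two users, with edges in both directions. A *default* gate is an anchored gate of degree $\Delta$. In (S), all anchored gates are default gates.
- A **bare** gate has one input, feeds one gate that is not a leaf, and has no anchors. Bare gates occur only in (D) and (U).
- A **leaf** is joined in both directions to one anchored gate, its input, and to nobody else.

All inputs $j$ of a gate $i$ have the same coefficient $a_{ij}=a_i$, which we call its *gain*. A bare gate has gain $\gamma$. A default gate has gain $a$, where $a=\rho/\Delta\le1/2$ in (D) and (U), and $a=1$ in (S).

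Each gate also has a role, which determines a baseline move $\bar e_i$. It is **linear** ($\bar e_i=1-\eta$), a **test** ($\bar e_i=1$), or a **rectifier** ($\bar e_i=0$). Gates are linear unless stated otherwise. Bare gates, their inputs, and leaves are always linear. We impose two rules.

- **(C1)** The inputs of a rectifier $i$ are linear gates of equal depth, and $a_i|\mathrm{in}(i)|>1$. No rectifier is downstream of a test.
- **(C2)** A gate fed by a rectifier also has a linear input deeper than that rectifier.

We use finitely many types of gates. We can therefore fix $\eta>0$ so that $(1-\eta)(1+a_i)>1$ for all gates, and $(1-\eta)a_i|\mathrm{in}(i)|>1$ for rectifiers.

Anchored gates carry offsets $o_i\in[-1,1]$, which are zero unless specified. Other gates have $o_i=0$. The *nominal demand* of a gate is
$$g_i^0=\bar e_i+a_i\sum_{j\in\mathrm{in}(i)}\bar e_j+o_i .$$

**Lemma 4.** *There are features of size $O(1)$, supported on the first coordinate, with the following property. Under $\theta=(1,0,\dots,0)$ and $b=0$, every gate has its nominal demand and every anchor user has demand at most $-1$. The features of gates do not depend on the offsets.*

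*Proof.* Here $g_i=-x_i-\sum_ja_{ij}x_j$. Give all gates other than leaves a common feature $x^\ast$. In (S) take $x^\ast=0$. Otherwise take $x^\ast=-(1+\gamma)(1-\eta)/(1+\rho)$, which gives each bare gate its nominal demand $(1+\gamma)(1-\eta)$.

Set the demand of each leaf through its own feature. Set the demand of each anchored gate through the inner user of one of its anchors, and give the other inner users feature $0$. Finally, give all outer anchor users a large constant feature. This makes all anchor demands at most $-1$ and affects no gate. ∎

Now consider any classifier and any perturbed network, and write the demand of gate $i$ as $g_i^0+\xi_i$. Define *signals* recursively by
$$s_i=o_i+\xi_i-a_i\sum_{j\in\mathrm{in}(i)}s_j ,\tag{2}$$
taking the positive part if $i$ is a rectifier. A test *fails* if $s_i>d_i-1$. A gate is *blocked* if it is a failing test or is downstream of one.

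**Lemma 5.** *There is a constant $\eta_0>0$ with the following property. Suppose anchor users have negative demands, and $|o_i|,|\xi_i|,|s_i|,|d_i-1|\le\eta_0$ for all gates. Then blocked gates never settle. Every other gate settles at the time equal to its depth, and moves by $\bar e_i+s_i$.*

*Proof.* Anchor users never move. Assume the claim for all times before $t$, and let $i$ be a gate that has not yet settled. The gates it feeds are blocked or have depth greater than $t$, so they have not moved. Hence
$$r_i(t)=\bar e_i+o_i+\xi_i+a_i\sum_{\text{unsettled inputs}}\bar e_j-a_i\sum_{\text{settled inputs}}s_j .$$

Suppose some input is unsettled. If $i$ is a rectifier, all its inputs are unsettled by (C1), so $r_i(t)\ge(1-\eta)a_i|\mathrm{in}(i)|-O(\eta_0)$. Otherwise, by (C1) and (C2), some unsettled input is not a rectifier, so $r_i(t)\ge(1-\eta)(1+a_i)-O(\eta_0)$. In both cases $r_i(t)>d_i$ for small $\eta_0$, and $i$ waits.

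Suppose all inputs have settled. A linear gate has $r_i(t)=1-\eta+s_i\in(0,d_i)$ and moves by this amount. A rectifier has $r_i(t)=O(\eta_0)$, so it settles and moves by $r_i(t)_+=s_i$. A test has $r_i(t)=1+s_i$, and moves by this amount unless it fails. ∎

It is therefore enough to analyze (2) and to keep all signals small.

### A.2 Wires, folds and tests

In this subsection, responses of gadgets are computed with $\xi=0$.

**Wires.** A wire of gain $c$ is a collection of linear gates attached to a starting gate. It ends in an anchored gate whose signal is $c$ times the starting signal. A *damper* is a wire without bare gates that has $|c|\le\tau$.

In (D) and (U), take $J\ge2$ bare gates in series, followed by an anchored gate of degree $D\ge\Delta$. The gain is
$$(-1)^{J+1}\gamma^J\rho/D .$$
Since $\gamma>1$, this approximates any $c\ne0$ arbitrarily well: take $J$ large and of the right parity, and let $D$ be the integer nearest to $\gamma^J\rho/|c|$. A single anchored gate of large degree is a damper.

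In (S), three gates in series have gain $-1$. Two parallel gates feeding a third have gain $2$. A gate fed by the start both directly and through one intermediate gate has gain $0$, and serves as a damper.

**Folds.** Let $P$ be a linear gate with signal $s$. Let it feed $k_0$ default gates, all of which feed a rectifier $v$. In (S), take $k_0=2$. In (D) and (U), give $v$ degree $k_0+2$, where $k_0\ge2$ is least with $k_0\rho/(k_0+2)>1$. In (U) this gives $k_0=2$. The rectifier has signal $(\kappa s)_+$, where $\kappa=k_0a_va>a$.

Attach to $P$ a wire of gain $c\approx-\kappa/2$ with at least three gates in series. Feed its end and $v$ into a default gate. The signal of that gate is
$$-a\big((\kappa s)_++cs\big)\approx-a\kappa|s|/2 .$$
Finish with a wire of gain close to $4/(a\kappa)$. Rules (C1) and (C2) hold.

The output is $-\lambda_+|s|$ for $s\ge0$ and $-\lambda_-|s|$ for $s<0$. In (S), $\lambda_\pm=2$ exactly. In (D) and (U), we choose the wires so that $\lambda_\pm\in[2-\tau,2)$. Let $\lambda=\max(\lambda_+,\lambda_-)$, and define
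$$\nu=1-\lambda/2\ \text{ in (D) and (U)},\qquad \nu=\tau/n\ \text{ in (S)} .$$

**The chain.** Let $\mu\in(0,1/2)$ be a small constant, fixed in A.3. Starting from a gate $P_1$, let $P_{k+1}$ be the end of a fold attached to $P_k$, for $k\le K$. Give $P_{k+1}$ the offset $\mu c_k$, where
$$R_1=1,\qquad c_k=\lambda R_k/2,\qquad R_{k+1}=c_k+\nu .$$
Then $1\le R_k\le1+\tau$ and $|c_k-1|\le\tau$. Write the signal of $P_k$ as $\mu u_k$.

**Tests.** We arrange tests in a sequence. Each is a default gate that reads at most three gates, with signals $\mu z_1,\mu z_2,\dots$. A gate that is read is either some $P_k$, or the end of a wire attached to $P_k$ with gain within $\tau$ of $-1$. No gate is read more than three times.

Each test after the first has one more input, the end of a damper attached to the previous test. A test with *level* $\vartheta\in[-2,2]$ has offset $a\mu\vartheta$.

**The audience.** The last test feeds a path of default gates, each with $\Delta-3$ leaves. These gates and their leaves form the *audience*. Each gate on the path needs one or two anchors. Whenever Lemma 5 applies, the whole audience is accepted if all tests pass, and is rejected otherwise.

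Apart from rectifiers and the audience path, no gate has more than ten neighbors that are gates. All prescribed degrees can therefore be met with at least one anchor, and the graph has bounded degree.

### A.3 Feeding in the classifier

In each gadget, all signals are $O(\mu)$ when its input signals and its $\xi_i$ are. We fix $\mu$ so that all quantities described as $O(\mu)$ in this appendix are below $\min(\eta_0,1/2)$.

Next fix $\nu'=\Theta(\nu)$, with $\nu'\le a\mu\nu/2$. Take it so small that changing the $\xi_i$ of one gadget by at most $\nu'$ changes each right-hand side of (2) in that gadget by at most $a\mu\nu/2$. By the Lipschitz property of (2), we may take this bound to scale linearly with the size of the change.

Let $q=\max(1,\ell-1)$. Call a function of $p\in[-\frac12,\frac12]^q$ *negligible* if it is bounded by $\nu'$ and is $\nu'$-Lipschitz in the sup norm.

**Lemma 6.** *There are classifiers $h_p$, an input circuit of $O(\log(1/\nu))$ users ending in $P_1$, and, for each $j\le q$, features of norm $O(\ell/\nu)$, with the following property. Perturb each feature vector and budget by at most $\sigma_0=\Theta(\nu^2)$. Then $u_1-p_j$ is negligible, and so is $\xi_i$ for every gate outside the input circuit. Inside the input circuit, all $\xi_i$ and $s_i$ are $O(\mu)$. Anchor demands are negative.*

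*Proof.* We start from the features of Lemma 4.

*Case $\ell=1$.* Let $\theta=1$ and $b=-\omega\beta p$. This adds $\beta p$ to the demand of each gate in the input circuit, and changes every other demand by at most $|\beta p|$.

Begin with a default gate without inputs, optionally followed by one more default gate. The resulting signal is $S_0\beta p$, where $S_0=1$ or $S_0=1-a$. Append copies of a fixed wire of gain $c\ge2$. The coefficients at their ends satisfy $S_{t+1}=cS_t+c'$ for a constant $c'$. At least one of the two choices of $S_0$ is not the fixed point of this recursion. For that choice, $|S_t|=\Theta(c^t)$ for large $t$.

Stop at the first $t$ with $|S_t|\ge1/\nu'$, and set $\beta=\mu/S_t$. Then $|\beta|\le\mu\nu'$ and $|\beta|=\Theta(\nu)$. Without perturbation, $u_1=p$ and all earlier signals are $O(\mu)$. A perturbation adds $O(\sigma_0)$ to each $\xi_i$ and $O(\sigma_0/\nu')$ to the signals of the input circuit, independently of $p$. It suffices to take for $\sigma_0$ a small multiple of $\nu^2$.

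*Case $\ell\ge2$.* The input circuit is the default gate $P_1$ alone. Let $b=0$ and
$$\theta=\big(\sqrt{1-\beta^2\|p\|_2^2},\ \beta p\big),$$
where $\beta$ is a small multiple of $\nu/\ell$. Choose an inner anchor user $i'$ of $P_1$, and set coordinate $j+1$ of her feature to $-\mu/(\beta a_{P_1i'})$. This adds $\mu p_j$ to the demand of $P_1$. It changes the two demands in that anchor by $O(\mu)$, and no others.

The rest of each $\xi_i$ is $(\theta_1-1)g_i^0+\theta^\top v_i$, with $\|v_i\|_2=O(\sigma_0)$. Its size and its Lipschitz constant are $O(\beta^2\ell+\sigma_0)$, which we make at most $\mu\nu'$. The same estimate keeps anchor demands negative. ∎

Let $F(u)=1-2|u|$. Let $B_k\in\{0,1\}$ indicate that the rectifier in fold $k$ has a positive signal.

**Lemma 7.** *Fix $j$ and a perturbation as in Lemma 6. For all $p$, Lemma 5 applies and the following hold.*

1. *$|u_k|\le1+\tau$ and $|u_{k+1}-F(u_k)|\le4\tau$.*
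2. *If $|u_k|>\tau$, then $B_k=\mathbf 1\{u_k>0\}$. If $B_k(p)=B_k(p')$, then*
$$|u_{k+1}(p)-u_{k+1}(p')|\ge(2-\tau)|u_k(p)-u_k(p')|-\tau\|p-p'\|_\infty .$$
3. *A test passes if $\sum z\ge\vartheta+10\tau$, and fails if $\sum z<\vartheta-10\tau$.*

*Proof.* (1) By the choice of $\nu'$, $u_{k+1}$ is within $\nu$ of $c_k-\lambda_\pm|u_k|$. If $|u_k|\le R_k$, the latter lies in $[-c_k,c_k]$, so $|u_{k+1}|\le R_{k+1}$. Since $|u_1|\le1$, the first bound follows by induction. The distance from $F(u_k)$ is at most $|c_k-1|+\tau|u_k|+\nu\le4\tau$.

(2) Before taking the positive part, the rectifier's signal is within $a\mu\nu/2<\kappa\mu\tau$ of $\kappa\mu u_k$. This gives the first claim. Given $B_k$, the value $u_{k+1}$ is affine in $u_k$ and the $\xi_i$. The coefficient of $u_k$ has magnitude at least $2-\tau$, and the contribution of the $\xi_i$ is $\tau$-Lipschitz in $p$.

(3) A test has signal $a\mu(\vartheta-\sum z-z_0)+\xi_i$, where $\mu z_0$ is the damper's signal. Inductively, the previous test has signal at most $8a\mu$ in magnitude. Then $|z_0|\le9\tau$, and the bound $8a\mu$ holds again. The claim follows because $|\xi_i|+|d_i-1|\le a\mu\tau$.

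It remains to bound signals in the audience. In (D) and (U), the path has gain at most $1/2$ per step. In (S) it has gain $1$ and accumulates at most $n\nu'\le\mu$. So all signals are $O(\mu)$, and Lemma 5 applies. ∎

### A.4 Proof of Theorem 2

**The distribution.** Use $K$ folds and $K$ tests, where test $k$ reads $P_k$. Take $K$ maximal so that the folds, tests and dampers, with their anchors, use at most $\varepsilon n/2$ users. Then $K=\Theta(n)$.

Add the input circuit and fill the rest with the audience. A bounded number of leftover users form a separate path with large features, and are always accepted. The audience's anchors use at most $4n/\Delta\le\varepsilon n/5$ users. For large $n$, the audience thus has at least $(1-\varepsilon)n$ members.

To draw a network, choose $(j,k)$ uniformly from the $Q=qK$ possibilities. Use the features for $j$ from Lemma 6. Give test $k$ level $0$, and give all other tests level $-2$, so that they always pass. The levels are set through anchors, so the graph is fixed and the chain's signals do not depend on $k$.

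Perturb each feature vector independently and uniformly in a centered cube of side $\sigma_0/\sqrt\ell$. Perturb each budget independently and uniformly in $[-\sigma_0,\sigma_0]$, or leave all budgets equal. Each perturbed quantity is $\sigma$-smooth with $\sigma=\sigma_0/\ell$. Hence $R/\sigma=O(\ell^2/\nu^3)$, as claimed.

**Branch patterns are nearly uniform.** Fix the perturbation and draw $p$ uniformly. Let $B_{jk}(p)$ be the value of $B_k$ under the features for $j$.

Suppose $p$ and $p'$ give the same $Q$ bits. Choose $j$ with $|p_j-p'_j|=D:=\|p-p'\|_\infty$, and consider the chain under the features for $j$. Let $\delta_k=|u_k(p)-u_k(p')|$. Lemma 6 gives $\delta_1\ge D/2$. Lemma 7 then gives $\delta_{k+1}\ge(2-3\tau)\delta_k$ inductively, and also $\delta_{K+1}\le3$. Thus $D\le6(2-3\tau)^{-K}$.

A set of sup-norm diameter $D$ has volume at most $D^q$. So every pattern has probability at most $\Lambda2^{-Q}$, where
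$$\log\Lambda=q\Big(\log6+K\log\frac2{2-3\tau}\Big)\le q(2+2\tau K).\tag{3}$$

**Labels follow the branches.** Let $Y_{jk}(p)\in\{0,1\}$ indicate that $h_p$ accepts the audience in network $(j,k)$. By Lemma 7, $Y_{jk}=B_{jk}$ unless $|u_k|\le10\tau$.

Such exceptions are rare. If $|u_k|\le10\tau$, then $1-|u_{k+1}|\le24\tau$. In general, $1-|u_{t+1}|\le2(1-|u_t|)+4\tau$. Hence $1-|u_{k+i}|\le14\cdot2^i\tau-4\tau$ for $i\ge1$. The next $N=\lfloor\log_2(1/(28\tau))\rfloor$ indices are therefore not exceptions. It follows that
$$\sum_{j,k}|Y_{jk}-B_{jk}|\le q(K/N+1).\tag{4}$$
We choose $\tau$ so that $2\tau+1/N\le\varepsilon^2/2$, and take $n$ so large that $K\ge6/\varepsilon^2$.

**One predictor fits few targets.** Fix any prediction rule. For the given perturbation, let $f_{jk}\in[0,1]$ be the expected fraction of the audience that it accepts in network $(j,k)$.

If the bits $B_{jk}$ were uniform, the terms $|f_{jk}-B_{jk}|$ would be independent, lie in $[0,1]$, and have mean $1/2$. Hoeffding's lemma, together with (3) and (4), gives
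$$\mathbb E_p\exp\Big(4\varepsilon\sum_{j,k}\big(\tfrac12-|f_{jk}-Y_{jk}|\big)\Big)\le\Lambda\,\mathrm e^{2\varepsilon^2Q+4\varepsilon q(K/N+1)}\le\mathrm e^{3\varepsilon^2Q}.$$

This holds for every perturbation. Let $\mathcal E(p)$ be the rule's error on the audience, averaged over $j$, $k$ and the perturbation. By Jensen's inequality, $\mathbb E_p\exp(4\varepsilon Q(\frac12-\mathcal E(p)))\le\mathrm e^{3\varepsilon^2Q}$. Markov's inequality gives
$$\Pr_p\big[\mathcal E(p)\le\tfrac12-\varepsilon\big]\le\mathrm e^{-\varepsilon^2Q}.\tag{5}$$

**Counting.** Fix the learner's randomness and the $m$ unlabeled training networks, which are independent of $p$. Each network has only two possible label vectors, according to whether its test of level $0$ passes. The learner therefore has at most $2^m$ possible outputs.

If $m\le\varepsilon^2Q/2$, then by (5) its error on the audience is at most $1/2-\varepsilon$ with probability at most $\mathrm e^{-\varepsilon^2Q/2}$. By averaging, the same holds for some fixed $p$, and we set $h^\ast=h_p$. Outside this event, the overall error is at least $(1-\varepsilon)(1/2-\varepsilon)\ge1/2-2\varepsilon$. Since $Q=\Theta(\ell n)$, replacing $\varepsilon$ by $\varepsilon/2$ proves the main claim.

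Finally, consider (D) or (U) with $1<\gamma\le2$. Then $\Delta=O_\varepsilon(1)$, $a=\Theta_\varepsilon(1)$, $\kappa\in(a,4a)$ and $k_0=O(1/\log\gamma)$. The required wire gains and accuracies are bounded in terms of $\varepsilon$ alone. Each wire thus needs $O_\varepsilon(1/\log\gamma)$ bare gates and a final gate of degree $O_\varepsilon(1)$. Hence $K=\Omega_\varepsilon(n\log\gamma)$. ∎

## B Optimization

We prove Theorem 3. The following problem is NP-complete (Gonzalez, 1985): given a family of 3-element sets in which every element lies in exactly three sets, decide whether some subfamily covers each element exactly once.

**Construction.** Let the family have $V$ sets. Use Appendix A with $\ell=1$, $\varepsilon=1/10$, $\tau=10^{-4}$ and $K=6V+1$. Associate $z_v=u_{6v+1}$ with set $v$. Using wires of gain close to $-1$ for negation, install these tests:

- for each set $v$, the test $-u_{6v+2}\ge1/2$;
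- for each element, lying in sets $v,v',v''$, the two tests $z_v+z_{v'}+z_{v''}\ge-3/2$ and $-(z_v+z_{v'}+z_{v''})\ge0$.

By Lemma 7, each inequality is evaluated with error below $0.01$. Label all these users, their anchors and the audience $+1$.

Appendix A covers $\theta=1$ and $|b|\le b_0:=\omega|\beta|/2$. To exclude other classifiers, we add *guards*, which are isolated pairs of mutually adjacent users. Let $\omega'$ be their self-weight. Positive guards have label $+1$ and feature $-\omega'+3b_0/4$. Negative guards have label $-1$ and feature $-\omega'-3b_0/4$. Decrease $\sigma_0$ by a constant factor if necessary, so that $\sigma_0\le b_0/16$.

Choose $n=\Theta(V)$ so that the audience, the positive guards and the negative guards each contain at least $n/4$ users. The construction takes polynomial time. Rounding of features is absorbed by halving $\sigma_0$.

**The guards.** Let $\theta=1$. Up to an error of $b_0/8$, positive guards are accepted when $b\ge-3b_0/4$, and negative guards when $b\ge3b_0/4$. So all guards are correct if $|b|\le b_0/2$, and one whole group is wrong if $|b|>b_0$.

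For $\theta=-1$, the two cutoffs are $-2\omega'+3b_0/4$ and $-2\omega'-3b_0/4$. They are in the wrong order, so one whole group is wrong for every $b$.

**Soundness.** Suppose that, after some perturbation, a classifier has loss below $1/4$. Then it is some $h_p$, and all tests pass. The first kind of test and Lemma 7 give $0.7\le|z_v|\le1.01$.

Select the sets with $z_v>0$. An uncovered element would have sum at most $-2.1$. An element covered more than once would have sum at least $0.39$. Either would fail a test, so the selection is an exact cover.

**Completeness.** Fix an exact cover and a perturbation. Let $J_v=[0.8,0.9]$ for the selected sets, and $J_v=[-0.9,-0.8]$ for the others.

The iterate $F^6$ maps each of 64 consecutive intervals of length $1/32$ onto $[-1,1]$. It therefore maps every subinterval of $[-1,1]$ of length $0.1$ onto $[-1,1]$. Since $F$ is 2-Lipschitz, Lemma 7 gives $|u_{k+6}-F^6(u_k)|\le252\tau<0.1$.

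Each $u_k$ is continuous in $p$. So if $u_k$ covers such a subinterval as $p$ ranges over an interval $I$, then $u_{k+6}(I)\supseteq[-0.9,0.9]$. Initially, $u_1([-\frac14,\frac14])\supseteq[0,0.1]$. By induction there are nested closed intervals
$$[-\tfrac14,\tfrac14]\supseteq I_1\supseteq\dots\supseteq I_V\qquad\text{with } z_v(I_v)=J_v .$$

For $p\in I_V$, we have $-u_{6v+2}\ge0.59$ for all $v$, and every element has its sum in $[-1,-0.7]$. All tests pass and all guards are correct, so the loss is $0$.

Finally, $z_V$ is $2^{O(n)}$-Lipschitz in $b$ by (2). The thresholds corresponding to $I_V$ thus form an interval of length at least $2^{-O(n)}$, which contains an $O(n)$-bit number. ∎

## C Additional analytic results

### C.1 Equal budgets on undirected graphs

For $\alpha\ge1/2$, the matrix $I+A$ may be singular, and Lemma 3(b) may not apply. On undirected graphs this affects few values of $\alpha$.

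**Proposition 2.** *In (U), fix a distribution with $\sigma$-smooth features, and fix $\varepsilon,\kappa\in(0,1/2)$. For all $\alpha\in(0,2/3]$ outside a set of measure at most $\kappa$, the conclusion of Theorem 1 holds with $\sigma$ replaced by $\sigma\kappa$.*

*Proof.* The matrix $(1-\alpha)(I+A)$ has eigenvalues $1-\alpha(1-\lambda)$, where $\lambda$ ranges over the real eigenvalues of the neighbor-averaging matrix. Let $s=\kappa\varepsilon/(64n)$. For each $\lambda$, the set of $\alpha$ with $|1-\alpha(1-\lambda)|<s$ has measure at most $4s$, because it is empty unless $1-\lambda>1/2$.

Call a graph *degenerate* for $\alpha$ if some eigenvalue has magnitude below $s$. By Fubini's theorem and Markov's inequality, degenerate graphs have probability at most $\varepsilon/16$, except for a set of $\alpha$ of measure at most $\kappa$.

For other graphs, symmetrizing as in Lemma 2 shows that Lemma 3(b) applies with $V=\sqrt n/s$. In the proof of Theorem 1, count networks with degenerate graphs as bad. Each bad event still has probability at most $\varepsilon/4$, and the rest of the proof is unchanged. ∎

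### C.2 Without smoothness

Theorem 1 applies to edge-weighted directed graphs, as noted after Lemma 2. On these graphs, the strategic VC dimension does not detect the transition.

**Proposition 3.** *For every $\alpha\in(0,1)$ and every $K$, there is an edge-weighted directed network with $O(K)$ users, $\ell=1$, equal budgets, self-weights $1-\alpha$ and total neighbor weights $\alpha$, in which threshold classifiers shatter $K$ users.*

*Proof.* Let $a=\min(\rho,1)/4$, $\eta=a/10$ and $v_k=a2^{-k-1}$, and let $w>0$ be much smaller than $\eta$. Budgets are $1$. Each user described below has an anchor that takes her unused weight. As in Lemma 4, this lets us prescribe her demand at $b=0$. A threshold $b$ adds $\beta=-b/(1-\alpha)$ to all demands. We consider only $|\beta|\le w$.

Create users $C_0,\dots,C_{3K}$ and $Z_1,\dots,Z_K$. For $t\ge1$, user $C_t$ has coefficient $a$ on $C_{t-1}$. User $C_{3k}$ also has coefficient $w$ on $Z_k$. The demand of $C_0$ is $1-\eta$, and that of every other $C_t$ is $(1+a)(1-\eta)$.

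User $Z_k$ has demand $1+v_kw+a(1+a)(1-\eta)$. She has coefficients $(v,av)$ on each of the following pairs $(C_t,C_{t-1})$, added together where pairs overlap:

- $t=3j$ with $v=v_j$, for each $1\le j<k$;
- $t=3k-2$ with $v=a-\sum_{j<k}v_j\ge a/2$.

Let $e(Z_k)$ be the move of $Z_k$, or $0$ if she never settles. By induction on time, $C_t$ settles at time $t$, and $Z_k$ settles at time $3k-1$ or never. Indeed, each has residual demand above $1$ until her latest neighbor among the $C_t$ has moved, and $Z_k$ receives nothing afterwards.

Write the move of $C_t$ as $1-\eta+s_t$. For $t\ge1$, the sum $s_t+as_{t-1}$ equals $\beta-w\,e(Z_k)$ if $t=3k$, and equals $\beta$ otherwise. In particular $s_t=O(w)$, so these moves are positive and within budget. At time $3k-1$, the residual demand of $Z_k$ is therefore $1+v_kw+y_k$, where
$$y_k=(1-a)\beta+w\sum_{j<k}v_j\,e(Z_j).$$

Let $I_k=(-2v_kw,0]$. If $y_k\in(-v_kw,0]$, then $Z_k$ is rejected and $y_{k+1}=y_k$. If $y_k\in(-2v_kw,-v_kw]$, then $Z_k$ is accepted and $y_{k+1}=(1+v_kw)(y_k+v_kw)$. The image of each half of $I_k$ contains $I_{k+1}$. By backward induction, every acceptance pattern on $Z_1,\dots,Z_K$ arises from some $y_1\in I_1$, and hence from some threshold. ∎
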